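# Polynomially many mode sequences suffice in hybrid MPC of pulse-width modulated all-pole plants with cost at a fixed number of instants

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A piecewise affine model of a pulse-width modulated plant with $\nu$ pieces and horizon $N$ has $\nu^N$ mode sequences. We give conditions under which polynomially many of them suffice for exact optimal control. The plant is linear, of fixed order $n$, and has one switch. An output without zeros is bounded at $M$ arbitrary instants. The cost and all other state constraints involve a fixed number $K$ of instants, spaced by less than half the shortest oscillation period of the plant. Then one list of $(\nu(N+M+n))^{O(nK)}$ mode sequences contains an optimal one for every feasible initial state in a given box. The list is computable in polynomially many arithmetic operations, and for convex quadratic costs the explicit solution has polynomial size. Neither convexity nor quasiconvexity of the mixed-integer program is assumed. For $n\ge2$ the order of the exponent is optimal. One zero in the output can make all mode sequences necessary, and a quadratic cost in every period makes the problem NP-hard.**

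## I. INTRODUCTION

This paper asks how many mode sequences are needed to solve a hybrid model predictive control (MPC) problem exactly. The system is a linear plant under fixed-frequency pulse-width modulation (PWM), described by a piecewise affine (PWA) model as in [10]. We cut the horizon into $K$ blocks, each shorter than half the shortest oscillation period. The cost may be any function of the states at the cuts. Between the cuts, one output without zeros must respect arbitrary time-varying bounds. For fixed $K$ and plant order, we show that polynomially many mode sequences suffice. If the poles are real, one block covers any horizon. Otherwise the number of blocks required depends on the duration of the horizon, and does not grow with the switching frequency.

The proof replaces each input by an extremal input that gives the same states at the cuts. The active constraints of an extremal input alternate in a prescribed way. We show that the positions of the active constraints of two extremal inputs can overtake each other only a bounded number of times. This limits the number of patterns, and a connectedness argument allows us to list them.

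The motivation comes from Almér, Mariéthoz and Morari [2]. The standard explicit solution of a hybrid MPC problem compares one quadratic program (QP) per mode sequence [5], which is prohibitive for fast converters. They sought to avoid this through quasiconvexity. They found that, for their class of costs in dimension at least two, quasiconvexity is equivalent to convexity, and in their buck converter example it holds only for some initial states. They proposed splitting the problem into tractable subproblems. For the problems described above, we construct such a splitting of polynomial size.

Later work has taken other routes. Almér et al. [1] convexified a voltage source converter with an LC filter by a change of variables. Frick et al. [9] treat general PWA systems with local guarantees. Efficient exact and approximate methods exist for structured convex QPs with indicator variables [4], [7], a class that does not include the present hard path constraints. A chain structure alone does not give tractability, since nonconvex box-constrained QP is strongly NP-hard at treewidth two [8]. We know of no earlier worst-case polynomial bound for output-constrained PWM systems of general order.

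Several ingredients are classical. The extremal inputs are nonlinear, discrete relatives of the Markov–Krein canonical representations and of Karlin's oscillating polynomials [13]. Without output bounds they give a PWM form of Feldbaum's theorem on $n$ intervals [14]. Alternation for nonlinear families is treated in [6], a related notion of connectedness in [3], and total positivity of linear systems in [11], [12]. Exploring adjacent regions is standard in explicit MPC [17]. The contribution here is the polynomial count and enumeration under arbitrarily many output bounds.

Section II defines the maps that we study, and Section III reviews total positivity. Section IV constructs one extremal input in the totally positive case. Section V proves the general theorem, and Section VI applies it to hybrid MPC. Section VII shows the limits of the result, Section VIII returns to the converter of [2], and Section IX concludes.

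## II. SEPARABLE PIECEWISE AFFINE MAPS

Let $\Omega:=\prod_{k=1}^N[a_k,b_k]$, with partitions

$$a_k=p_{k,0}<p_{k,1}<\dots<p_{k,\nu}=b_k .$$

A *mode sequence* is a vector $c\in\{1,\dots,\nu\}^N$. Its *cell* is $\Omega_c:=\prod_k[p_{k,c_k-1},p_{k,c_k}]$.

Let $\theta_{k,i}(u_k)$ be the length of $[a_k,u_k]\cap[p_{k,i-1},p_{k,i}]$. We study maps $F:\Omega\to\mathbb R^M$, $M\ge1$, of the form

$$F(u)=f+\sum_{k=1}^N\sum_{i=1}^{\nu}G_{k,i}\,\theta_{k,i}(u_k). \tag{1}$$

Such a map is continuous, and affine on each cell. Its *slope matrix* is

$$G:=[G_{1,1},\dots,G_{1,\nu},G_{2,1},\dots,G_{N,\nu}].$$

We call the $u_k$ inputs and the $F_j$ outputs, and put $m:=N+M$. Given finite bounds $\underline y\le\overline y$, the feasible set is

$$P:=\{u\in\Omega\mid \underline y\le F(u)\le\overline y\}. \tag{2}$$

It need not be convex. For a set $R$ of $q$ inputs and outputs, let $\pi_R(u)\in\mathbb R^q$ be the vector of their values. We want to generate $\pi_R(P)$ from few cells.

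## III. TOTAL POSITIVITY

*Definition 3.1:* A matrix is *totally nonnegative* (TN) if all its minors are nonnegative, and *totally positive* (TP) if they are all positive. A kernel is TN if every matrix obtained by sampling it at increasing arguments is TN.

For a matrix $J$ with $L$ columns, let $\widehat J:=\begin{bmatrix}E\\J\end{bmatrix}$, where $E$ has the rows $(-1)^{L+1}e_L',\dots,-e_2',e_1'$ in this order. The next two lemmas are versions of known facts, see [15] and [18].

*Lemma 3.1:* The $L\times L$ minors of $\widehat J$ are exactly the minors of $J$, together with $\det E=1$.

*Proof:* Expand a minor along its rows from $E$, starting at the top. When the row $(-1)^{k+1}e_k'$ is reached, only columns to the right of $k$ have been removed. This row therefore contributes the factor $+1$. What remains is a minor of $J$, and every minor arises in this way. ∎

*Lemma 3.2:* If $G$ is TN, there is a matrix $G_\epsilon=G+O(\epsilon^2)$ that is TP for $0<\epsilon<1$. Its entries are rational functions of $\epsilon$, with a common denominator and polynomially bounded degrees. They are computable in polynomially many operations.

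*Proof:* The square Gaussian matrix $\Gamma=(\epsilon^{2(i-j)^2})$ is TP [12] and equals $I+O(\epsilon^2)$. Write $\Gamma\widehat G=\begin{bmatrix}X\\Y\end{bmatrix}$ with $X$ square. By Lemma 3.1 and the Cauchy–Binet formula, all maximal minors of this product are positive, including $\det X$. Put $G_\epsilon:=YX^{-1}E$. Then $\widehat{G_\epsilon}=\Gamma\widehat GX^{-1}E$ has positive maximal minors, so $G_\epsilon$ is TP. The other claims follow from the formula. ∎

## IV. THE TOTALLY POSITIVE CASE

In this section $F$ has an additional output $F_{M+1}$ that carries no bounds, and the enlarged slope matrix is TP. Arrange the outputs and inputs as

$$(\Phi_0,\dots,\Phi_m):=(F_{M+1},F_M,\dots,F_1,\,u_1,-u_2,\dots,(-1)^{N+1}u_N).$$

We call these coordinates *rows*. The set $P$ is defined by a lower and an upper bound on each of the rows $1,\dots,m$.

For $u,v\in\Omega$, (1) gives $F(v)-F(u)=J(v-u)$, where column $k$ of $J$ is a convex combination of $G_{k,1},\dots,G_{k,\nu}$. By multilinearity of determinants, $J$ is TP. Let $W$ be $\widehat J$ with its rows reversed. Lemma 3.1 gives

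$$\Phi(v)-\Phi(u)=W(v-u),\quad\text{where all $N\times N$ minors of $W$ have the same strict sign.} \tag{3}$$

The same sign property holds for the Jacobian of $\Phi$ on each cell.

A vector $\Delta$ *alternates* on an increasing list of rows if its entries there are alternately $\ge0$ and $\le0$, starting with either sign.

*Lemma 4.1:* If $\Delta=\Phi(v)-\Phi(u)$ alternates on $N+1$ rows, then $u=v$.

*Proof:* Let the rows be $i_0<\dots<i_N$. By (3) and Cramer's rule, $\sum_j(-1)^j\mu_j\Delta_{i_j}=0$ with all $\mu_j>0$. The terms have the same weak sign, so they all vanish. Any $N$ rows of $W$ are independent, hence $u=v$. ∎

*Lemma 4.2:* Let $Q$ be defined by bounds on the rows $1,\dots,m$, where the input bounds lie within those of $\Omega$. Lower and upper bounds may coincide, and output bounds may be infinite. From any point of $Q$, a polygonal path in $Q$ leads in $O(\nu N^2m)$ steps to a point $u$ with rows $1\le z_1<\dots<z_N\le m$ such that

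$$\text{row $z_j$ is at its upper bound for odd $j$ and at its lower bound for even $j$.} \tag{4}$$

Any point of $Q$ satisfying (4) is the unique maximizer of $\Phi_0$ on $Q$. In particular, $Q$ is connected.

*Proof:* Suppose $u$ satisfies (4), and let $v\in Q$ have $\Phi_0(v)\ge\Phi_0(u)$. Then $\Phi(v)-\Phi(u)$ alternates on $0,z_1,\dots,z_N$, so $v=u$.

To construct the path, we maintain a point $u\in Q$, a cell containing it, and pointers $z_1<\dots<z_{N-1}$. Initially these point to the last $N-1$ rows. They divide the other rows among $1,\dots,m$ into gaps $1,\dots,N$. Gap $j<N$ lies immediately before $z_j$, and gap $N$ follows the last pointer.

Let $W$ be the Jacobian on the current cell. Define $d$ by $(Wd)_0=1$ and $(Wd)_{z_j}=0$ for all pointers. Then

$$(Wd)_i=\frac{\det W[i,z_1,\dots,z_{N-1}]}{\det W[0,z_1,\dots,z_{N-1}]},$$

where the rows are taken in the order shown. By (3), rows in odd gaps increase along $d$ and rows in even gaps decrease. *These signs do not depend on the cell.* Repeatedly apply the first applicable rule below, recomputing $d$ each time.

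1) If a row $i$ in gap $j$ is at the bound towards which it moves, set $z_j:=i$. If $j=N$, stop.

2) If an input is at the end of its subinterval towards which it moves, pass to the adjacent cell in that direction.

3) Move along $d$ until rule 1 or rule 2 applies.

The cell in rule 2 exists because rule 1 does not apply. The move in rule 3 is finite because $d\ne0$ and cells are bounded.

Pointers only decrease, so rule 1 is used at most $Nm$ times. Between two uses each input moves in a fixed direction, so rule 2 is used at most $\nu N$ times. This bounds the number of steps.

At termination gap $N$ is nonempty. Since the pointers started on the last $N-1$ rows, every one of them has moved. Each was placed on a row at the bound specified in (4), and that row has been constant since. Thus (4) holds. ∎

*Remark 4.1:* Property (3) is preserved if the first row is moved to the end and multiplied by $(-1)^{N-1}$, or if all rows are negated. The procedure can therefore maximize or minimize any output, subject to bounds on the other rows. To find a point of $P$, impose the output bounds one at a time, and drive each violated output towards its interval until it arrives. If the procedure terminates first, $P$ is empty.

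## V. THE GENERAL CASE

We now return to (1)–(2) and construct one extremal input for each value of $\pi_R$. They will be counted with the following lemma.

*Lemma 5.1:* Let $\mathcal A\subset\{1,\dots,s\}^L$. Suppose that on every set of $h+1$ coordinates, some pattern of strict signs is not attained by any difference of two members of $\mathcal A$. Then $|\mathcal A|\le(sL)^h$.

*Proof:* Encode $a\in\mathcal A$ as the set $\{(j,t)\mid 1\le t<a_j\}$ in a ground set of size $S=L(s-1)$. A set is *shattered* if each of its subsets is its intersection with some code. The Sauer–Shelah lemma [16] states that if no set of size $h+1$ is shattered, there are at most $\sum_{i\le h}\binom Si\le(S+1)^h$ codes.

The elements of a shattered set have distinct indices $j$. Pairs of codes with complementary intersections then give every strict sign pattern on those coordinates. Hence no set of size $h+1$ is shattered. ∎

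By a *$q$-simplex* we mean the convex hull of at most $q+1$ points.

*Theorem 5.1:* Let $G$ be TN and let $R$ consist of $q\ge1$ inputs and outputs. With $(\nu m)^{O(q)}$ arithmetic operations and comparisons, one can compute a list of $q$-simplices $S_1,S_2,\dots$, each contained in $P$ and in one cell, such that

$$\pi_R(P)=\bigcup_i\pi_R(S_i).$$

At most $(2\nu m^6)^q$ cells are used. For rational data, all numbers computed have polynomial bit length.

*Remark 5.1:* The exponent depends only on the number of retained coordinates. It does not depend on how many output bounds are active or how many inputs are unsaturated.

*Proof:* **Step 1: Perturbation.** Append a zero row to $G$ as the output $F_{M+1}$, and replace the enlarged matrix by the matrix $G_\epsilon$ of Lemma 3.2. Widen both bounds of output $j\le M$ by $\epsilon+\epsilon^{jD}$, with $D$ chosen below. Call the new feasible set $P_\epsilon$. For small $\epsilon$ we have $P\subset P_\epsilon$, and every limit of points of $P_\epsilon$ as $\epsilon\to0$ lies in $P$.

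Call an output *marked* at $u$ if it is at a bound, and an input *marked* if it is at a partition point. We claim that, for small $\epsilon$,

$$\text{at most $N$ rows are marked at any point of $\Omega$.} \tag{5}$$

On a given cell, $N+1$ prescribed marked values give $N+1$ affine equations in $N$ unknowns. Solvability forces their augmented determinant to vanish. After clearing denominators, this determinant has the form

$$\chi_0(\epsilon)+\sum_{j=1}^M\chi_j(\epsilon)\,\epsilon^{jD}.$$

The polynomials $\chi_j$ have a polynomial degree bound independent of $D$. Choose $D$ above this bound. At least one of the rows is an output $j$, and its coefficient $\chi_j$ is nonzero by (3). The determinant is thus a nonzero polynomial. There are finitely many such systems, so (5) follows.

In Steps 2–4, $\epsilon$ is small and all objects refer to the perturbed problem. We assume there that $q<N$. If $q\ge N$, Step 5 is applied directly to the $\nu^N\le\nu^q$ polytopes $P_\epsilon\cap\Omega_c$.

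**Step 2: Extremal inputs.** Regard $R$ as a set of rows, and let $\rho(i)$ be the number of rows of $R$ before row $i$. A *reference* is an increasing list $Z=(z_1,\dots,z_{N-q})$ in $\{1,\dots,m\}\setminus R$. A point of $P_\epsilon$ *fits* $Z$ if

$$\text{row $z_j$ is at its upper bound when $j+\rho(z_j)$ is odd, and at its lower bound otherwise.} \tag{6}$$

We claim that each nonempty fibre $Q=\{u\in P_\epsilon\mid\pi_R(u)=y\}$ contains exactly one point that fits a reference.

The fibre is a set of the kind in Lemma 4.2, with coinciding bounds on the rows of $R$. If $u$ fits $Z$, merging $Z$ and $R$ gives a list satisfying (4). So $u$ is the unique maximizer of $\Phi_0$ on $Q$.

For existence, take the point and the list supplied by Lemma 4.2. Suppose that some $r\in R$ is missing from the list. Delete a member outside $R$ that is nearest to $r$, and insert $r$. The only other members whose positions change belong to $R$. These are at both bounds, so (4) persists. Repeat until the list contains $R$. Its other members then form a reference satisfying (6), which proves the claim.

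Let $\Sigma(Z,c)$ be the polytope of points of $\Omega_c$ that fit $Z$. Call the pair $(Z,c)$ *occupied* if this polytope is nonempty, and let $\Sigma$ be the union of the polytopes. We have shown that

$$\pi_R:\Sigma\to\pi_R(P_\epsilon)\quad\text{is a bijection.} \tag{7}$$

**Step 3: Counting.** By (5), a point of $\Sigma$ fits at most $\binom Nq$ references. It also has at most $q$ inputs at interior partition points, and so lies in at most $2^q$ cells. It therefore belongs to at most $(2m)^q$ occupied pairs.

Choose a point in each nonempty polytope, and keep one pair for each point chosen. The resulting family $\mathcal N$ has distinct representative points and contains at least a fraction $(2m)^{-q}$ of the occupied pairs.

*Number of references.* Let $Z\ne\bar Z$ occur in $\mathcal N$, with representatives $u\ne v$. Put $\Delta=\Phi(v)-\Phi(u)$ and $\tilde\Delta_i=(-1)^{\rho(i)}\Delta_i$. Both points are feasible, so (6) gives

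$$(-1)^j\tilde\Delta_{z_j}\ge0,\qquad(-1)^{j+1}\tilde\Delta_{\bar z_j}\ge0. \tag{8}$$

Suppose that $z_j-\bar z_j$ has strictly alternating signs at indices $j_1<\dots<j_{2q+1}$. Form a list of rows as follows. Follow the reference that is smaller at $j_1$, from its first entry through entry $j_1$. Switch to entry $j_1$ of the other reference and follow it through entry $j_2$. Switch back to entry $j_2$ of the first, and continue in this way to the end.

Each switch goes to a larger row and repeats one index. The list is therefore increasing and has $(N-q)+(2q+1)$ rows. By (8), $\tilde\Delta$ alternates on it, with $N+q$ changes of prescribed sign. The factor $(-1)^{\rho(i)}$ changes at most $q$ times along the list. Hence $\Delta$ alternates on a sublist of $N+1$ rows, contradicting Lemma 4.1.

By Lemma 5.1, at most $(mN)^{2q}\le m^{4q}$ references occur in $\mathcal N$.

*Number of cells per reference.* Fix $Z$ and any $q+1$ inputs. If one of these inputs is a row of $Z$, it is at a fixed end of its range. Its mode is then the same in all occupied pairs $(Z,c)$, so no strict sign pattern is attained on these inputs.

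Otherwise, let $u\ne v$ represent $(Z,c)$ and $(Z,\bar c)$ in $\mathcal N$. The difference $\Delta$ vanishes on $Z$. Moreover, $\bar c_k>c_k$ implies $v_k\ge u_k$, and $\bar c_k<c_k$ implies $v_k\le u_k$. A suitable strict sign pattern of $\bar c-c$, depending only on $Z$ and the chosen inputs, would thus make $\Delta$ alternate on these $(N-q)+(q+1)$ rows. Lemma 4.1 excludes this pattern.

By Lemma 5.1, at most $(\nu N)^q$ cells occur with $Z$. The total number of occupied pairs is at most

$$(2m)^q\,m^{4q}\,(\nu m)^q=(2\nu m^6)^q. \tag{9}$$

**Step 4: Enumeration.** Call two occupied pairs adjacent if they differ in one entry of $Z$ or in one entry of $c$. We show that this graph is connected.

The set $P_\epsilon$ is connected by Lemma 4.2. Since $\Sigma$ is compact, (7) is a homeomorphism, and so $\Sigma$ is connected. It is a finite union of closed polytopes, so it suffices to join two pairs $(Z,c)$ and $(\bar Z,\bar c)$ whose polytopes share a point $u$.

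Change $c$ into $\bar c$ one entry at a time. Every intermediate cell contains $u$. Next, replace $z_j$ by $\min\{z_j,\bar z_j\}$ in the order $j=1,2,\dots$. Every intermediate list is increasing, and $u$ fits it. The same operation takes $\bar Z$ to the same list. This joins the two pairs.

Remark 4.1 finds a point of $P_\epsilon$ or shows that there is none, in which case $P$ is empty. Step 2 turns this point into an occupied pair, and graph search finds all the others. Each pair has at most $N(m+\nu)$ potential neighbours.

To test a pair, note that on a cell each of the rows $1,\dots,m$ has two limits: its bounds for an output, and the ends of its subinterval for an input. A vertex of $\Sigma(Z,c)$ is determined by putting $q$ rows outside $Z$ at a limit. It suffices to check these at most $(2m)^q$ candidates.

**Step 5: Simplices and the limit.** Choose one vertex in each nonempty face of each polytope. Put further rows at their limits one after another, until $N$ rows are fixed. This gives at most $(2m)^q$ chains of nonempty faces per polytope, and the chosen vertices of each chain span a $q$-simplex.

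These simplices cover the polytope. Indeed, while fewer than $N$ rows are fixed, any point of a face lies on a segment from its chosen vertex to a point where one more row is at a limit. Induction along the chain gives the claim.

Carry out the computation with $\epsilon$ as a symbol, deciding signs by lowest-order coefficients. The result is valid for all sufficiently small $\epsilon$. Each vertex solves $N$ linear equations in the perturbed data, so its degree and bit length are polynomial. In each of the at most $M+1$ initial runs of Lemma 4.2, the iterates solve such systems too, with right-hand sides that may involve the starting point of the run. Over a common denominator, their degrees and bit lengths increase by a polynomial amount per run. Together with (9), this gives the stated complexity.

Each vertex is a bounded rational function of $\epsilon$ and thus has a limit as $\epsilon\to0$. The limits of the simplices form the required list. Each lies in one of the convex sets $P\cap\Omega_c$.

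Finally, let $u\in P$. For each small $\epsilon$, (7) gives a point in a listed simplex with the same perturbed value of $\pi_R$ as $u$. Along a subsequence, the index of the simplex is constant and the convex weights converge. The limit point $v$ lies in a limiting simplex and satisfies $\pi_R(v)=\pi_R(u)$. ∎

*Corollary 5.1:* If $G$ is TN, then $P$ is connected. Hence every sublevel set in $P$ of a peak error $\max_j|F_j(u)-r_j|$ is connected.

*Proof:* The connected sets $P_\epsilon$ contain the compact set $P$ and eventually lie in any neighbourhood of it. So $P$ cannot be split into two nonempty compact parts. Each nonempty sublevel set is again of the form (2). ∎

## VI. APPLICATION IN HYBRID MPC

Consider the plant

$$\dot x=Ax+Bs(t)+f_0,\qquad y=Cx,\qquad x\in\mathbb R^n, \tag{10}$$

with scalar $s$ and $y$. We assume that it is *all-pole*, meaning that

$$CB=\dots=CA^{n-2}B=0,\qquad CA^{n-1}B\ne0.$$

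This implies controllability and observability. After scaling $y$, we may take $CA^{n-1}B=1$. Let $\omega$ be the largest imaginary part of an eigenvalue of $A$.

In period $k=1,\dots,N$, of length $T$, the switch is on for the initial fraction $u_k\in[0,1]$. Fix a partition $0=p_0<\dots<p_\nu=1$, which divides each period into $\nu$ slots. The PWA model replaces $s$ on each slot by its mean over that slot. Equivalently, it interpolates the exact response linearly in each $u_k$ between the points $p_i$. At the instants $kT$ it has the form used in [2]. All statements below concern this model.

An input $u\in[0,1]^N$ is *admissible* for the initial state $x_0$ if

$$\underline y_j\le y(t_j)\le\overline y_j,\qquad j=1,\dots,M. \tag{11}$$

The instants $0<t_1<\dots<t_M\le NT$ are arbitrary, so the bounds can restrict the ripple within a period. We allow $M=0$.

Choose integers $0=k_0<\dots<k_K=N$ with

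$$\omega T(k_\ell-k_{\ell-1})<\pi,\qquad\ell=1,\dots,K. \tag{12}$$

We call $x(k_0T),\dots,x(k_KT)$ the *cut states*. For real poles, (12) is no restriction. If $\omega T<\pi$, it can be met with $K\le1+2\omega NT/\pi$.

*Lemma 6.1:* Let $g$ be the impulse response of (10), extended by zero to negative times. The kernel $g(t-\tau)$ is TN on $I\times I$ for every compact interval $I$ with $\omega|I|<\pi$.

*Proof:* This is the classical Pólya factorization. The step kernel $\mathbf 1(t\ge\tau)$ is TN. Multiplication by positive functions of $t$ or $\tau$ preserves this property, and so does composition of kernels [12].

The function $g$ is a convolution of causal factors $e^{at}$ and $e^{at}\sin(bt)/b$ with $0<b\le\omega$. A factor of the first kind gives a scaled step kernel. For the second kind, let $\bar t$ be the midpoint of $I$ and put $\psi(t)=\cos b(t-\bar t)$, which is positive on $I$. For $t\ge\tau$,

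$$\frac{\sin b(t-\tau)}b=\psi(t)\psi(\tau)\int_\tau^t\psi(\sigma)^{-2}\,d\sigma .$$

This is a composition of two scaled step kernels. ∎

*Theorem 6.1:* Let (10) be all-pole, let (12) hold, and let $X_0$ be a bounded box. Put $\Lambda:=\nu(N+M+n)$. There is a list of $\Lambda^{O(nK)}$ mode sequences, computable in $\Lambda^{O(nK)}$ operations, with the following property. For every $x_0\in X_0$ and every admissible input, some admissible input in a listed cell produces the same cut states.

Consequently, restricting to the list does not change the optimal value of any problem whose cost and additional constraints depend only on the cut states.

*Remark 6.1:* We count exact arithmetic operations and comparisons on the discretized data, namely the bounds, the partition, and the matrix exponentials and integrals used in the proof. If these data are rational, the bit complexity is polynomial for fixed $n$ and $K$.

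*Proof:* Consider one block $[t_-,t_+]=[k_{\ell-1}T,k_\ell T]$. Choose $\delta>0$ with $\omega(t_+-t_-+2n\delta)<\pi$. Since $\omega\delta<\pi$, sampling with step $\delta$ preserves controllability and observability.

We represent the initial state of the block by $n$ auxiliary inputs $\xi_i$. They act as constant values of $s$ on the $n$ intervals of length $\delta$ preceding the block:

$$x(t_-)=\sum_{i=1}^n\xi_i\,e^{A(n-i)\delta}\int_0^\delta e^{A\sigma}B\,d\sigma .$$

This is an invertible change of coordinates. Restrict $\xi$ to a box that covers all states reachable at $t_-$ from $X_0$, and divide each side arbitrarily into $\nu$ pieces.

We represent the final state by the $n$ auxiliary outputs $Ce^{Ai\delta}x(t_+)$, $i=1,\dots,n$. This change of coordinates is also invertible. Give these outputs bounds that are never active.

Take as inputs $\xi$ followed by the duty cycles of the block. Take as outputs the values $y(t_j)$ with $t_j\in(t_-,t_+]$, followed by the auxiliary outputs. The resulting map has the form (1), and $f_0$ affects only its offset.

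Up to positive column factors, the entries of its slope matrix are integrals $\int g(t-\tau)\,d\tau$. The rows correspond to increasing instants $t$ and the columns to consecutive intervals of integration. Each auxiliary column is repeated $\nu$ times. By Lemma 6.1 and multilinearity, this matrix is TN.

Apply Theorem 5.1 with $R$ consisting of the $2n$ auxiliary coordinates. This gives $\Lambda^{O(n)}$ simplices, each in one cell, that realize every admissible transition from $x(t_-)$ to $x(t_+)$. Form all concatenations of one listed mode sequence per block. An admissible input can now be replaced block by block, without changing the cut states or violating (11). ∎

*Corollary 6.1:* Under the assumptions of Theorem 6.1, minimize a convex quadratic function of the cut states, subject to (11) and to $M_c$ linear inequalities in the cut states. In $(\Lambda+M_c)^{O(nK)}$ operations one can compute at most that many affine laws $x_0\mapsto u$, each with a polyhedron on which it is feasible. For every feasible $x_0\in X_0$, at least one law applies, and the cheapest applicable law is globally optimal.

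*Proof:* Select one simplex per block and use the convex weights of its vertices as variables. There are at most $(2n+1)K$ variables, and the inputs and cut states are affine in them. Require the states of consecutive blocks to match, and the first state to equal $x_0$. This gives a convex QP over a polytope, with $x_0$ only in the right-hand side. By the preceding proof, the best of these QPs solves the original problem.

An extreme point of the optimal set of such a QP is the unique minimizer on the affine hull of the smallest face containing it. Otherwise a segment of minimizers would pass through it. The point is therefore obtained by imposing at most $(2n+1)K$ independent constraints as equalities. There are $(\Lambda+M_c)^{O(nK)}$ such choices. Each choice with a unique minimizer gives an affine function of $x_0$, which is feasible on a polyhedron. ∎

A tracking cost over *all* instants can be handled if it is a peak error.

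*Corollary 6.2:* Under the assumptions of Theorem 6.1, with fixed $n$ and $K$ and rational data, $\max_j|y(t_j)-r_j|$ can be minimized exactly in polynomial time, subject to the constraints of Corollary 6.1.

*Proof:* A bound on the peak error only tightens (11), so Corollary 6.1 decides whether it can be met. The optimal value is that of a linear program on one cell, and hence a rational number of polynomial length. Bisection and continued fractions recover it. ∎

## VII. LIMITS OF THE RESULT

*Proposition 7.1:*

1) For a chain of $n$ integrators with $\nu\ge2$, $M=0$ and $K$ blocks of $L\ge n$ periods, every list as in Theorem 6.1 has at least $\binom{L-1}{n-1}^K$ members.

2) For a fixed second-order plant with real poles and one zero, with $K=1$ and $\nu=2$, all $2^N$ mode sequences can be necessary.

3) For the double integrator with $\nu=2$ and $M=0$, minimizing a sum of time-varying convex quadratic costs of $x(T),\dots,x(NT)$ is NP-hard.

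*Proof:* 1) In each block, take duty cycles in $\{0,1\}$ with exactly $n-1$ changes. There is a polynomial $\psi$ of degree $n-1$ that is positive where $s=1$ and negative where $s=0$, apart from the switching instants. Thus $s$ uniquely maximizes $\int s\psi$ over the block among signals with values in $[0,1]$. The states at the ends of the block determine this integral, so no other input gives the same cut states. Distinct inputs of this kind share no cell, and there are at least $\binom{L-1}{n-1}^K$ of them.

For the other parts, take the double integrator starting at rest, with $T=1$ and $p_1=1/2$. Let $r_k$, $w_k$ and $e_k$ be the deviations of position, velocity and duty cycle from a nominal trajectory. Then

$$w_k=w_{k-1}+e_k,\qquad r_k=r_{k-1}+w_{k-1}+\varphi(e_k),$$

where $\varphi$ is increasing. For nominal duty cycle $1/2$ we have $\varphi(e)=e/2-|e|/4$. For nominal duty cycle $1/4$ we have $\varphi(e)=3e/4$ when $|e|\le1/4$.

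2) Use nominal duty cycle $1/2$ throughout. Let the output be position minus half the velocity, which has one zero. Prescribe its values so that $r_k-w_k/2$ decreases by $\alpha_k/4$ in period $k$, where $\alpha_k=20^{k-N}/4$. This requires $|e_k|=\alpha_k+4w_{k-1}$, and so

$$w_k=5w_{k-1}+\alpha_k\qquad\text{or}\qquad w_k=-3w_{k-1}-\alpha_k .$$

By induction, $|w_k|\le2\alpha_k$, both choices satisfy $0<|e_k|<1/2$, and $w_k$ has the sign of $e_k$. Hence $w_N$ determines all the choices. Each of the $2^N$ cells contains exactly one admissible input, and their final states are distinct.

3) We reduce from PARTITION with positive integers $\beta_1,\dots,\beta_J$. Let $N=2J$ and $\alpha_j=\mu(5/3)^{J-j+1}\beta_j$, with $\mu$ chosen so that $\sum_j\alpha_j=1/20$. Use nominal duty cycle $1/2$ in odd periods and $1/4$ in even periods. Consider the equations

$$r_{2j-1}-w_{2j-1}/2=-\alpha_j/4,\qquad r_{2j}+w_{2j}/2=0,\qquad j=1,\dots,J. \tag{13}$$

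Their solutions are given by $e_{2j-1}=\pm\alpha_j$ and $e_{2j}=(\alpha_j-8w_{2j-1})/5$. Indeed, these choices keep $|w_k|\le1/20$ and $|e_k|<1/4$, and $e_{2j}$ is unique because $\varphi$ is increasing. Thus

$$w_{2j}=\alpha_j/5-\tfrac35(w_{2j-2}\pm\alpha_j).$$

It follows that $w_N=\bar w+\mu\sum_j\pm\beta_j$, with free signs and a computable constant $\bar w$. Take as cost the sum of the squared residuals of (13) and of $w_N=\bar w$. Its minimum is zero exactly when the integers can be split into two parts of equal sum. ∎

## VIII. EXAMPLE

Consider the step-down converter of [2], with constant source voltage and load current. The capacitor voltage is an all-pole output with $n=2$. The sampled state matrix in [2] has eigenvalues $e^{\pm\mathrm i\omega T}$ with $\omega T\approx0.4335$, so a block may contain seven periods.

For $N=\nu=2$, the voltages at $T$ and $2T$ have the slope matrix

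$$G\approx\begin{bmatrix}0.1383&0.0468&0&0\\0.2978&0.2233&0.1383&0.0468\end{bmatrix},$$

which is TN. The level curve of the second voltage through $u=(1/2,1/2)$ bends there, with slopes of about $-6.4$ and $-1.6$. For every initial state, the squared distance of this voltage from a suitable target therefore has a nonconvex set of minimizers. This cost is not quasiconvex, but Corollary 6.1 applies to it.

The extremal inputs are easy to describe for one block without voltage bounds. Fix $x_0$, let $N>2$, and retain only the two auxiliary outputs. A reference then consists of all but two inputs, and (6) gives the pattern

$$u=(1,\dots,1,\ast,0,\dots,0,\ast,1,\dots,1),$$

where the starred entries are free and the runs may be empty. Hence $\nu^2\binom N2$ mode sequences reach every reachable final state. If the switching frequency is raised tenfold, a block holds $N=70$ periods. With $\nu=2$, at most $9660$ of the $2^{70}$ mode sequences are then needed. With voltage bounds, many duty cycles may be unsaturated, and Theorem 6.1 shows that the count remains polynomial.

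## IX. CONCLUSION

For an all-pole PWM plant of fixed order, with the cost evaluated at a fixed number of suitably spaced instants, hybrid MPC needs only polynomially many mode sequences. This holds under arbitrarily many output bounds, with one list for a whole box of initial states. Convex quadratic costs then admit explicit solutions of polynomial size, and for rational data the peak tracking error can be minimized exactly in polynomial time.

The result gives no polynomial bound for a quadratic cost in every period, as used in [2], and Proposition 7.1 shows that such costs are NP-hard when the weights vary with time. The constants in our exponents have not been optimized, and the general enumeration has not been tested numerically. The inductor current of a converter can at present be constrained only at the cuts. Extending the count to a current limit at every instant is left open.
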